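\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\conv}{\otimes}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bu}{\bullet}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Sp}{S_{\mathrm{pmoo}}}

\title{Paying Multiplexing Exactly Once in Stochastic Network Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pay multiplexing only once (PMOO) formula of Bouillard, Nikolaus and Schmitt gives an end-to-end service process for a flow in a tree of work-conserving servers under blind multiplexing. We show that it can lose an arbitrarily large factor in the decay rate of the delay, and we replace it by an exact min-max formula. On every sample path and at every time, the new formula gives the smallest output allowed by the model, in which a server may exceed its guaranteed service. For independent $(\sigma,\rho)$-constrained processes it leads to a bounding generating function with one parameter per server, which contains the known one as a special case. For stable trees with independent, light-tailed, finite-state Markov-modulated processes, we prove that the resulting decay rates of backlog and delay are the exact worst-case rates. For independent processes with i.i.d.\ increments, we also replace the union bound at each server by a smaller factor derived from Spitzer's identity. If the flow moreover crosses every server, this gives an end-to-end supermartingale and extends Kingman's bound to tandems with cross traffic.
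\end{abstract}

\section{Introduction}

Stochastic network calculus (SNC) bounds the probability that a flow meets a large backlog or delay in a network of queues. In its version based on moment-generating functions (MGFs) \cite{Chang00,Fidler06}, an analysis has two stages. First, a sample-path argument replaces the network by one end-to-end server. Second, the union bound and Chernoff's bound turn this server into a tail estimate. Accuracy can be lost in either stage.

For tree networks under blind multiplexing, the first stage is carried out by the pay multiplexing only once (PMOO) formula of Bouillard, Nikolaus and Schmitt \cite[Theorem~6]{BNS}. The formula involves only the external arrival and service processes, so the dependencies created inside the network never have to be estimated. Later work has improved the second stage while keeping this formula: Bouillard \cite{Bou22} applies Doob's inequality at one server of a tandem and the union bound at the others.

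The formula itself is not tight. It adds up the service of several servers and then subtracts the cross traffic. A burst that enters at a fast downstream server can thus cancel service that a slow upstream server has already delivered. In deterministic network calculus, the looseness of PMOO was exposed by Schmitt, Zdarsky and Fidler \cite{SZF08}, and exact worst-case bounds were then obtained for arrival and service \emph{curves} \cite{BJT10,BN15,Bou18}. SNC needs a formula in terms of the \emph{processes}, in a shape whose MGF can be bounded.

This paper provides such a formula and works out its consequences. Our contributions are the following.
\begin{itemize}
\item Under the assumptions of \cite[Theorem~6]{BNS}, we give an end-to-end server $S^*$ that dominates the PMOO server and is exact on every sample path (Theorem~\ref{th:exact}). Exactness refers to the model of \cite{BNS}, in which a server may work faster than its guarantee.
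\item For independent $(\sigma,\rho)$-constrained processes, we derive a bounding generating function for $S^*$ with one parameter per server (Theorem~\ref{th:gf}). Equal parameters give back \cite[Theorem~8]{BNS}.
\item For stable trees with independent, light-tailed Markov-modulated processes, we determine the worst-case decay rates of backlog and delay (Theorem~\ref{th:rate}). Theorem~\ref{th:gf} attains both. On a three-server example, the delay rate exceeds by an unbounded factor the rate of any estimate of the PMOO violation event, whether or not it uses martingales (Section~\ref{sec:eval}).
\item For independent processes with i.i.d.\ increments, we replace the geometric factor that the union bound charges for each server by a smaller one (Theorem~\ref{th:spitzer}). The new prefactor stays bounded when all servers approach saturation together. When the flow crosses every server, we obtain an end-to-end supermartingale, a goal left open in \cite{BNS}.
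\end{itemize}

\section{MGF-based Network Calculus and Generating Functions}

\subsection{Network calculus framework}

Time is discrete, and slot $t$ ends at time $t$. For a process $Y$, $Y(s,t)$ is the sum of its increments in the slots $s+1,\dots,t$. For $I=\{s+1,\dots,t\}$ we also write $Y(I)$. Arrival, departure and service processes have non-negative increments. The network is empty at time $0$, and data may cross several servers in one slot.

A server is \emph{work-conserving with service $S$} if its total output in the slots $s+1,\dots,t$ is at least $S(s,t)$ whenever it is non-empty at the end of each of these slots. For no flow can the cumulative output exceed the cumulative input. Nothing is assumed about the order in which flows are served. This is \emph{blind multiplexing}.

The flow of interest is flow~1, with arrivals $A_1$ and departures $D_1$ from the network. Its backlog and virtual delay are
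\[
q(t)=A_1(0,t)-D_1(0,t),\qquad d(t)=\inf\{T\in\N \mid A_1(0,t)\le D_1(0,t+T)\}.
\]
Let $S$ be a non-negative bivariate function, not necessarily additive. The network is a \emph{dynamic $S$-server} for flow~1 if, for all $t$,
\[
D_1(0,t)\ \ge\ A_1\conv S(0,t):=\min_{0\le s\le t}\,[A_1(0,s)+S(s,t)].
\]
In that case $q(t)\le\max_{s\le t}[A_1(s,t)-S(s,t)]$, and for $T\ge1$,
\begin{equation}\label{eq:event}
d(t)\ge T\ \Longrightarrow\ \exists s<t:\ A_1(s,t)>S(s,t+T-1).
\end{equation}

\subsection{Bounding generating functions}

An arrival process $A$ is \emph{$(\sigma,\rho)$-constrained} at $\theta>0$ if $\E[e^{\theta A(s,t)}]\le e^{\theta(\sigma_A(\theta)+\rho_A(\theta)(t-s))}$ for all $s\le t$. For a service process the condition is $\E[e^{-\theta S(s,t)}]\le e^{\theta(\sigma_S(\theta)-\rho_S(\theta)(t-s))}$. Following \cite{BNS}, a power series $F$ is a \emph{bounding generating function} of $S$ at $\theta$ if $\E[e^{-\theta S(s,s+k)}]\le[z^k]F(z)$ for all $s,k\geq 0$. We write $F\preceq F'$ for coefficientwise inequality.

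\begin{lemma}[\cite{Fidler06,BNS}]\label{lem:perf}
Let the network be a dynamic $S$-server, where $S$ is independent of $A_1$ and has the bounding generating function $F$ at $\theta$. Suppose that $\E[e^{\theta A_1(s,t)}]\le C\alpha^{t-s}$ for all $s\le t$. Then, for $T\ge1$,
\[
\p(q(t)\ge b)\le C F(\alpha)e^{-\theta b},\qquad
\p(d(t)\ge T)\le C\sum_{k\ge1}\alpha^k[z^{k+T-1}]F(z)\le CF(\alpha)\alpha^{-(T-1)}.
\]
\end{lemma}

Both bounds follow from the union bound over $s$ and Chernoff's bound.

\subsection{Assumptions on the processes}\label{sec:hyp}

Each probabilistic result uses some of the following hypotheses on the external arrival processes and the service processes.
\begin{itemize}
\item[$(H_1)$] The processes are mutually independent.
\item[$(H_2)$] Each process is $(\sigma,\rho)$-constrained at the parameter values used.
\item[$(H_3)$] Each process is \emph{Markov-modulated}: given a finite irreducible Markov chain, its increments are independent, each with a law that depends only on the current state. The set of real $\eta$ at which all these laws have a finite MGF is open.
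\item[$(H_4)$] Each process has i.i.d.\ increments, with a finite MGF at the parameter values used.
\end{itemize}
Hypotheses $(H_1)$ and $(H_2)$ are those of \cite{BNS}. Hypothesis $(H_3)$ covers constant rates and the exponential, Weibull (shape~2) and on-off traffic evaluated there.

We recall some standard facts about a process $Y$ satisfying $(H_3)$. Let $(p_{xy})$ be its transition matrix and $m_y$ the MGF in state $y$. Let $e^{\Lambda_Y(\eta)}$ be the Perron eigenvalue of $(p_{xy}m_y(\eta))$, with $\Lambda_Y(\eta)=\infty$ if some $m_y(\eta)$ is infinite. Let $c_Y(\eta)$ be the ratio of the largest to the smallest entry of a right Perron eigenvector. From every initial state,
\begin{equation}\label{eq:perron}
c_Y(\eta)^{-1}e^{k\Lambda_Y(\eta)}\le\E[e^{\eta Y(0,k)}]\le c_Y(\eta)e^{k\Lambda_Y(\eta)}.
\end{equation}
The function $\Lambda_Y$ is convex and non-decreasing. It is differentiable on its open domain, which contains $0$, and tends to infinity at a finite endpoint of that domain. The stationary mean of an increment is $\bar Y=\Lambda_Y'(0)$. The conjugate $\Lambda_Y^*(x)=\sup_\eta[\eta x-\Lambda_Y(\eta)]$ is non-negative, and $\Lambda_Y(\eta)=\sup_x[\eta x-\Lambda^*_Y(x)]$.

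\section{Exact Analysis of Tree Networks}

There are $n$ servers, and server $j$ is work-conserving with service $S_j$. Each server $j<n$ has a unique successor $j^\bu\in\{j+1,\dots,n\}$, and $n^\bu=n+1$. There are $m$ flows. Flow $i$ has external arrivals $A_i$ and follows a directed path $\pi_i$ from server $f_i$ to server $\ell_i$. We write $i\in j$ if $j\in\pi_i$. Flow~1 ends at the root, so $\ell_1=n$. The other flows are the \emph{cross flows}.

Given the sample paths of the $A_i$ and $S_j$, a \emph{trajectory} is any choice of departure processes, for all flows at all servers, that is consistent with the model.

\subsection{An exact formula for bivariate processes}

A \emph{schedule} is a vector $\bt\in\N^{n+1}$ with $t_j\le t_{j^\bu}$ for all $j\le n$. It gives server $j$ the \emph{window} $I_j=\{t_j+1,\dots,t_{j^\bu}\}$. The windows along a path are consecutive intervals. Let $\T(s,t)$ be the set of schedules with $t_{f_1}=s$ and $t_{n+1}=t$. Theorem~6 of \cite{BNS} states that flow~1 is offered the dynamic server
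\begin{equation}\label{eq:pmoo}
\Sp(s,t)=\Big[\min_{\bt\in\T(s,t)}\Big(\sum_{j=1}^nS_j(I_j)-\sum_{i=2}^mA_i(t_{f_i},t_{\ell_i^\bu})\Big)\Big]_+ .
\end{equation}
Our formula is free to use only an initial part of each window. A cross flow is then charged only for the data that arrive in time to compete for these parts.

\begin{definition}
A \emph{cut} of the schedule $\bt$ is a vector $\bv\in\N^n$ with $t_j\le v_j\le t_{j^\bu}$ for all $j$. Its \emph{value} is
\[
g(\bt,\bv)=\sum_{j=1}^nS_j(t_j,v_j)-\sum_{i=2}^mA_i(t_{f_i},w_i),\qquad w_i=\max\{v_j\mid j\in\pi_i,\ v_j>t_j\},
\]
with $w_i=t_{f_i}$ if this set is empty.
\end{definition}

\begin{theorem}[Exact end-to-end server]\label{th:exact}
Fix arbitrary sample paths of the $A_i$ and $S_j$, and let
\[
S^*(s,t)=\min_{\bt\in\T(s,t)}\ \max_{\bv\text{ cut of }\bt}\ g(\bt,\bv).
\]
\begin{enumerate}
\item $S^*\ge\Sp$.
\item Every trajectory satisfies $D_1(0,t)\ge A_1\conv S^*(0,t)$ for all $t$.
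\item For every $t$, some trajectory satisfies $D_1(0,t)=A_1\conv S^*(0,t)$.
\end{enumerate}
In particular, $A_1\conv S(0,t)\le A_1\conv S^*(0,t)$ for every dynamic server $S$ that is valid for all trajectories.
\end{theorem}

\begin{example}\label{ex:inter}
For one server and one cross flow, $S^*(s,t)=\max_{s\le v\le t}[S_1(s,v)-A_2(s,v)]$.

The \emph{interleaved tandem} of \cite{BNS} has paths $\pi_1=\langle1,2,3\rangle$, $\pi_2=\langle1,2\rangle$ and $\pi_3=\langle2,3\rangle$. Among the values of its cuts are
\begin{align*}
&0,\\
&S_1(t_1,t_2)-A_2(t_1,t_2),\\
&S_1(t_1,t_2)+S_2(t_2,t_3)-A_2(t_1,t_3)-A_3(t_2,t_3),\\
&S_1(t_1,t_2)+S_2(t_2,t_3)+S_3(t_3,t_4)-A_2(t_1,t_3)-A_3(t_2,t_4).
\end{align*}
Formula \eqref{eq:pmoo} keeps the first and the last. The second shows that flow~3 cannot take away what flow~1 has obtained from server~1.
\end{example}

For part~3 we use the worst-case behaviour identified for deterministic networks in \cite{BN15,Bou18}. The \emph{window policy} of a schedule $\bt$ operates as follows.
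\begin{itemize}
\item In a slot outside $I_j$, server $j$ forwards all the data it holds or receives.
\item In a slot $\tau\in I_j$, it serves $S_j(\tau-1,\tau)$, or all available data if there is less. It uses strict priorities: cross flows in increasing order of $\ell_i$, with ties broken by index, and flow~1 last.
\end{itemize}
This policy is work-conserving and uses no information about future arrivals or service.

\begin{lemma}\label{lem:policy}
Under the window policy of $\bt\in\T(s,t)$, we have $D_1(0,t)\le A_1(0,s)+\max_{\bv}g(\bt,\bv)$.
\end{lemma}

\begin{proof}
Call $(j,\tau)$ a \emph{cell} if $\tau\in I_j$, and say that flow $i$ \emph{visits} this cell if $j\in\pi_i$. Flow $i$ visits exactly one cell in each slot $\tau$ with $t_{f_i}<\tau\le t_{\ell_i^\bu}$, and no other cells. It has no data in the network at time $t_{f_i}$. In the slot of a visited cell $(j,\tau)$, the other servers of $\pi_i$ forward everything. So all the data of flow $i$ are available at server $j$, and the part served there leaves the network in the same slot.

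Let $\Delta$ be the total capacity of the cells that is not used by cross flows. Then $D_1(0,t)\le A_1(0,s)+\Delta$, and it suffices to find a cut of value at least $\Delta$.

We go through the cells in decreasing order of $\tau$ and \emph{mark} a cell if
\begin{itemize}
\item[(a)] the cross flows leave part of its capacity unused, or
\item[(b)] some cross flow receives positive service in it and visits a marked cell in a later slot.
\end{itemize}
Let $v_j$ be the last marked slot of $I_j$, with $v_j=t_j$ if there is none. For this cut, $w_i$ is the slot of the last marked cell visited by flow $i$, or $t_{f_i}$ if there is none.

We claim that each cross flow $i$ receives exactly $A_i(t_{f_i},w_i)$ in marked cells. This is clear if it visits none. Otherwise, let $(j,w_i)$ be the last one it visits. By (b), every earlier cell in which flow $i$ receives service is marked. It remains to show that flow $i$ has no backlog at time $w_i$.

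If $(j,w_i)$ satisfies (a), all cross flows at server $j$ have been emptied. Otherwise, some cross flow $i'$ is served in this cell and visits a later marked cell $(j',\tau')$. The server $j'$ lies on the route from $j$ to the root. Flow $i$ does not visit $(j',\tau')$, so $j'\notin\pi_i$. Since that route is unique, $\ell_i<j'\le\ell_{i'}$. Hence flow $i$ has priority over flow $i'$ and was emptied before $i'$ was served. This proves the claim.

By (a), all the capacity counted in $\Delta$ belongs to marked cells. Therefore
\[
\Delta=\sum_{(j,\tau)\text{ marked}}S_j(\tau-1,\tau)-\sum_{i=2}^mA_i(t_{f_i},w_i)\le g(\bt,\bv).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
The cut $v_j=t_j$ has value $0$, and the cut $v_j=t_{j^\bu}$ has the value minimized in \eqref{eq:pmoo}. This gives part~1.

For part~2, choose the schedule as in \cite{BNS}: set $t_{n+1}=t$ and, for $j=n,\dots,1$, let $t_j$ be the last time not after $t_{j^\bu}$ at which server $j$ is empty. Let $D_{i,j}$ be the output of flow $i$ from server $j$. At time $t_j$, the cumulative input and output of server $j$ agree for each flow. Thus, for $k\in\pi_i$ and $t_k\le v\le t_{k^\bu}$, the following sum telescopes:
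\begin{equation}\label{eq:tele}
\sum_{j\in\pi_i,\ j<k}D_{i,j}(I_j)+D_{i,k}(t_k,v)=D_{i,k}(0,v)-A_i(0,t_{f_i}).
\end{equation}
Let $\bv$ be any cut. For a cross flow $i$, apply \eqref{eq:tele} to the last server $k\in\pi_i$ with $v_k>t_k$, if there is one, and to $v=v_k=w_i$. Since $D_{i,k}(0,w_i)\le A_i(0,w_i)$, we get
\[
\sum_{j\in\pi_i}D_{i,j}(t_j,v_j)\le A_i(t_{f_i},w_i).
\]
If there is no such server, both sides are zero. For flow~1, taking $k=n$ and $v=t$ gives
\[
\sum_{j\in\pi_1}D_{1,j}(t_j,v_j)\le D_1(0,t)-A_1(0,t_{f_1}).
\]
Server $j$ is non-empty throughout $I_j$, so $S_j(t_j,v_j)\le\sum_{i\in j}D_{i,j}(t_j,v_j)$. Summing over $j$ yields $g(\bt,\bv)\le D_1(0,t)-A_1(0,t_{f_1})$. As this holds for every cut, part~2 follows.

For part~3, choose $s$ and $\bt\in\T(s,t)$ that attain the minima in $A_1\conv S^*(0,t)$, and combine Lemma~\ref{lem:policy} with part~2.
\end{proof}

Like $\Sp$, the server $S^*$ is a function of the external cross traffic and the service processes alone. Under $(H_1)$ it is independent of $A_1$.

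\subsection{Bounding generating function with one parameter per server}

We bound the maximum over cuts from below by an average. Fix $\theta>0$ and $\theta_1,\dots,\theta_n\in[0,\theta]$. For a cross flow $i\in j$, let
\[
\theta_{i,j}=\max\{\theta_k\mid k\in\pi_i,\ k\ge j\},
\]
and define the additive processes
\[
X_j=\sum_{1\ne i\in j}\theta_{i,j}A_i-\theta_jS_j .
\]

\begin{lemma}\label{lem:linear}
For all $s\le t$, $\displaystyle -\theta S^*(s,t)\le\max_{\bt\in\T(s,t)}\sum_{j=1}^nX_j(I_j)$.
\end{lemma}

\begin{proof}
Fix $\bt$. For a set $U$ of servers and $j\in\pi_i$, let $\chi_{i,j}(U)$ be $1$ if $U$ contains some $k\in\pi_i$ with $k\ge j$, and $0$ otherwise. The cut with $v_j=t_{j^\bu}$ for $j\in U$ and $v_j=t_j$ elsewhere has value at least
\begin{equation}\label{eq:gU}
g_U(\bt)=\sum_{j\in U}S_j(I_j)-\sum_{j=1}^n\sum_{1\ne i\in j}\chi_{i,j}(U)A_i(I_j).
\end{equation}
Take the level sets $U_x=\{j\mid\theta_j>x\}$. Then $\chi_{i,j}(U_x)=\ind_{\{\theta_{i,j}>x\}}$, so
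\[
\theta\max_\bv g(\bt,\bv)\ge\int_0^\theta g_{U_x}(\bt)\,dx=-\sum_{j=1}^nX_j(I_j).\qedhere
\]
\end{proof}

Under $(H_2)$, define
\begin{equation}\label{eq:k2}
\begin{aligned}
\kappa_j&=-\theta_j\rho_{S_j}(\theta_j)+\sum_{1\ne i\in j}\theta_{i,j}\,\rho_{A_i}(\theta_{i,f_i}),\\
\ln K&=\sum_{j=1}^n\theta_j\sigma_{S_j}(\theta_j)+\sum_{i=2}^m\theta_{i,f_i}\sigma_{A_i}(\theta_{i,f_i}),
\end{aligned}
\end{equation}
where terms with a zero parameter are zero. Under $(H_3)$, define instead
\begin{equation}\label{eq:k3}
\kappa_j=\Lambda_{S_j}(-\theta_j)+\sum_{1\ne i\in j}\Lambda_{A_i}(\theta_{i,j}),\qquad
K=\prod_{j=1}^n\Big(c_{S_j}(-\theta_j)\prod_{1\ne i\in j}c_{A_i}(\theta_{i,j})\Big).
\end{equation}

\begin{theorem}\label{th:gf}
Assume $(H_1)$, and either $(H_2)$ with \eqref{eq:k2} or $(H_3)$ with \eqref{eq:k3}. Suppose that all $\kappa_j$ are finite and that $\kappa_j<0$ for $j\notin\pi_1$. Then
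\[
F(z)=K\prod_{j\notin\pi_1}\frac1{1-e^{\kappa_j}}\prod_{j\in\pi_1}\frac1{1-e^{\kappa_j}z}
\]
is a bounding generating function of $S^*$ at $\theta$.
\end{theorem}

\begin{proof}
Fix a schedule and let $u_j=|I_j|$. We first show that
\begin{equation}\label{eq:one}
\E\big[e^{\sum_jX_j(I_j)}\big]\le Ke^{\sum_j\kappa_ju_j}.
\end{equation}
By $(H_1)$, the expectation is a product over the processes. Under $(H_3)$, apply the Markov property and \eqref{eq:perron} to the successive windows of each process.

Under $(H_2)$, the factors of the servers are bounded directly. Consider a cross flow $i$ with $\eta=\theta_{i,f_i}>0$, and put $\theta_{i,\ell_i^\bu}=0$. The weights $\lambda_j=(\theta_{i,j}-\theta_{i,j^\bu})/\eta$, for $j\in\pi_i$, are non-negative and sum to~$1$. Summation by parts gives
\[
\sum_{j\in\pi_i}\theta_{i,j}A_i(I_j)=\sum_{j\in\pi_i}\lambda_j\,\eta A_i(t_{f_i},t_{j^\bu}).
\]
By H\"older's inequality, the factor of flow $i$ is at most
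\[
\prod_{j\in\pi_i}\E\big[e^{\eta A_i(t_{f_i},t_{j^\bu})}\big]^{\lambda_j}\le\exp\Big(\eta\sigma_{A_i}(\eta)+\rho_{A_i}(\eta)\sum_{j\in\pi_i}\theta_{i,j}u_j\Big).
\]
This proves \eqref{eq:one}.

A schedule in $\T(s,s+k)$ is determined by $(u_j)$, and $\sum_{j\in\pi_1}u_j=k$. Bound the maximum in Lemma~\ref{lem:linear} by a sum after exponentiating, and add \eqref{eq:one} over all such vectors $(u_j)$. The result is $[z^k]F(z)$.
\end{proof}

If all $\theta_j$ equal $\theta$, then \eqref{eq:k2} gives exactly the generating function of \cite[Theorem~8]{BNS}. H\"older's inequality is used above only within one process and with weights that are already fixed. It adds no parameter and never requires an MGF beyond $\theta$.

\subsection{Performance bounds and their decay rates}

Lemma~\ref{lem:perf} converts Theorem~\ref{th:gf} into bounds on backlog and delay. We now show that their exponents cannot be improved. Assume $(H_1)$ and $(H_3)$, with $\kappa_j$ as in \eqref{eq:k3}. Call $\theta\ge0$ \emph{admissible} if there are $\theta_1,\dots,\theta_n\in[0,\theta]$ such that
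\begin{equation}\label{eq:adm}
\kappa_j+\ind_{\{j\in\pi_1\}}\Lambda_{A_1}(\theta)\le0\qquad\text{for all } j.
\end{equation}
Let $\theta^*$ be the supremum of the admissible values.

A \emph{policy} is a measurable choice of a trajectory for each sample path. The best bounds that hold under blind multiplexing are
\[
p_q(b)=\sup\p(q(t)\ge b),\qquad p_d(T)=\sup\p(d(t)\ge T),
\]
where the suprema run over all times $t$ and all policies.

\begin{theorem}[Exact decay rates]\label{th:rate}
Assume $(H_1)$, $(H_3)$, $\bar A_1>0$, and the stability condition $\sum_{i\in j}\bar A_i<\bar S_j$ for all $j$. Then $\theta^*\in(0,\infty]$ and
\[
\lim_{b\to\infty}\frac{\ln p_q(b)}b=-\theta^*,\qquad
\lim_{T\to\infty}\frac{\ln p_d(T)}T=-\Lambda_{A_1}(\theta^*),
\]
where $\Lambda_{A_1}(\infty)=\infty$. The limits are unchanged if the suprema are restricted to window policies.
\end{theorem}

\begin{proof}[Proof of the upper bounds]
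Each $\Lambda_{A_i}$ is convex and non-decreasing, and $\theta_{i,j}$ is a maximum of coordinates. So the left side of \eqref{eq:adm} is convex in $(\theta,\theta_1,\dots,\theta_n)$. At the point $(\varepsilon,\dots,\varepsilon)$ it equals $\varepsilon(\sum_{i\in j}\bar A_i-\bar S_j)+o(\varepsilon)$, which is negative for small $\varepsilon>0$. Hence $\theta^*>0$.

Let $0<\theta<\theta^*$. Take a solution of \eqref{eq:adm} whose first coordinate exceeds $\theta$, and a small $\varepsilon<\theta$. A convex combination of this solution with $(\varepsilon,\dots,\varepsilon)$ has first coordinate $\theta$ and satisfies all inequalities \eqref{eq:adm} strictly. For these parameters, Theorem~\ref{th:gf} gives $F(\alpha)<\infty$ with $\alpha=e^{\Lambda_{A_1}(\theta)}$. By Theorem~\ref{th:exact} and Lemma~\ref{lem:perf},
\[
p_q(b)=O(e^{-\theta b}),\qquad p_d(T)=O(e^{-\Lambda_{A_1}(\theta)T}).
\]
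Now let $\theta\uparrow\theta^*$.
\end{proof}

The lower bounds are proved in Appendix~\ref{app:lower}. If $\theta$ is not admissible, a separation argument produces a linear behaviour of all processes that starves flow~1 at a small large-deviations cost. Lemma~\ref{lem:policy} then turns this behaviour into an actual backlog or delay.

Finding $\theta^*$ requires no multidimensional search.

\begin{corollary}\label{cor:alg}
Under the assumptions of Theorem~\ref{th:rate}, the admissible values form an interval. To test $\theta$, treat the servers in the order $j=n,\dots,1$ and let $\theta_j$ be the smallest number in $[0,\theta]$ that satisfies the $j$-th inequality of \eqref{eq:adm}. Then $\theta$ is admissible if and only if such a number exists at every step.
\end{corollary}

\begin{proof}
The first statement follows from convexity. The quantity $\kappa_j$ depends only on $\theta_j$ and on the parameters of servers downstream of $j$. It is continuous in $\theta_j$, with values in $(-\infty,\infty]$, and non-decreasing in the other parameters. If \eqref{eq:adm} has a solution, induction therefore shows that each step succeeds and returns a value no larger than the corresponding coordinate of that solution. The converse is immediate.
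\end{proof}

Thus $\theta^*$ is found by bisection, and each test consists of $n$ one-dimensional convex problems.

\subsection{Relation to earlier analyses}

The schedule and the telescoping sum in the proof of Theorem~\ref{th:exact} are the usual PMOO argument, and the generating function framework is that of \cite{BNS}. The window policy comes from Bouillard and Nowak \cite{BN15} and from its extension to trees in \cite{Bou18}. Those papers compute exact deterministic bounds for leaky-bucket and rate-latency curves by a backward pass, of which Corollary~\ref{cor:alg} is a stochastic counterpart. Exact bounds for piecewise affine curves are obtained by linear programming in \cite{BJT10}. The recent PMOO formula of \cite{Bou26} concerns weaker deterministic service guarantees. Lemma~\ref{lem:policy} is a min-max statement of Hall type, in the spirit of Glover's greedy matching rule \cite{Glover67}.

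Decay rates are classical for a single priority queue \cite{BW98}, for intree networks \cite{Chang95} and for a single flow through queues in series \cite{Ganesh98}. To our knowledge, the sample-path formula for $S^*$ and the exact worst-case rates for trees with arbitrarily overlapping cross flows are new.

\section{Evaluation on the Interleaved Tandem}\label{sec:eval}

We use the topology of Example~\ref{ex:inter}, with independent flows, i.i.d.\ exponential increments and constant-rate servers.

\subsection{A slow link followed by fast links}

Let $M\ge5$. The three flows have mean increments $1,1,M$, and the three servers have rates $3,3M,3M$. Choose $\theta=\theta_1=1/2$ and $\theta_2=\theta_3=1/(2M)$. Then $K=1$, $\alpha=2$, and
\[
\alpha e^{\kappa_1}=\alpha e^{\kappa_3}=4e^{-3/2}<1,\qquad \alpha e^{\kappa_2}=\frac{4e^{-3/2}}{1-1/(2M)}<1.
\]
By Theorem~\ref{th:gf} and Lemma~\ref{lem:perf}, the delay has decay rate at least $\ln2$ for every such $M$. For $M\ge100$ we have $F(2)<841$, so
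\begin{equation}\label{eq:new}
\p(d(t)\ge T)\le841\cdot2^{-(T-1)}.
\end{equation}

The analyses of \cite{BNS,Bou22} instead estimate the probability of the event on the right of \eqref{eq:event} with $S=\Sp$. Let $t\ge1$ and $t'=t+T-1$, and consider the schedule $(t-1,\,t'-1,\,t'-1,\,t')$. It shows that
\[
\Sp(t-1,t')\le\big[3(T-1)+3M-A_3(t'-1,t')\big]_+ .
\]
Since $A_1(t-1,t)>0$ almost surely, the event has probability at least
\begin{equation}\label{eq:old}
\p\big(A_3(t'-1,t')\ge3(T-1)+3M\big)=e^{-3-3(T-1)/M}.
\end{equation}
No estimate of this event can have a decay rate above $3/M$. The improvement in the rate is thus at least a factor $(M\ln2)/3$, which is unbounded. For $M=100$ and violation probability $10^{-6}$, the bound \eqref{eq:new} gives $T=31$, whereas \eqref{eq:old} forces $T\ge362$.

\subsection{Links of similar speed}

Theorem~\ref{th:rate} can also certify an existing analysis. In the experiment of \cite{BNS}, all flows have $\Lambda(\theta)=-\ln(1-\theta/1.5)$ and the rates are $2.5$, $3$ and $2$. Let $\theta^\circ\approx0.874$ be the positive root of $\Lambda(\theta)=\theta$. Equal parameters show that $\theta^\circ$ is admissible.

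The function $2x-\Lambda(x)$ increases on $[0,1]$. For $\theta\in(\theta^\circ,1]$, the inequality for server~3 would therefore imply $\Lambda(\theta)\le2\theta-\Lambda(\theta)$, which is false. Hence $\theta^*=\theta^\circ$, and the exponent obtained in \cite{BNS} is optimal in this case. What remains to be gained is the prefactor.

\section{Beyond the Union Bound under Independent Increments}

In Theorem~\ref{th:gf}, each server contributes a geometric series that counts all possible lengths of its window. Neighbouring lengths give strongly correlated terms, so this count is wasteful. Under $(H_1)$ and $(H_4)$ we can reduce it at every server at once.

\subsection{End-to-end server and performance bounds}

Let $(X,Y)$ be a two-dimensional additive process with i.i.d.\ increments. Suppose that $\varphi=\E[e^{X(0,1)}]$ and $\psi=\E[e^{Y(0,1)}]$ are finite. Define the power series
\begin{equation}\label{eq:R}
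R[X,Y](z)=\exp\Big(\sum_{k\ge1}\frac{z^k}k\,\E\big[(e^{X(0,k)}-e^{Y(0,k)})_+\big]\Big).
\end{equation}
Deleting the term $e^{Y(0,k)}$ turns this into $1/(1-\varphi z)$. Hence
\begin{equation}\label{eq:Rprop}
0\preceq R[X,Y](z)\preceq\frac1{1-\varphi z},\qquad (1-\varphi z)R[X,Y](z)=(1-\psi z)R[Y,X](z),
\end{equation}
where the identity follows from $x_+-(-x)_+=x$.

We use Spitzer's identity \cite{Spitzer56} in the following form. If $(Z_k)$ is a random walk with $Z_0=0$ and $\E[e^{Z_1}]<\infty$, then, as formal power series,
\[
\sum_{k\ge0}z^k\,\E\big[e^{\max_{l\le k}Z_l}\big]=\exp\Big(\sum_{k\ge1}\frac{z^k}k\E\big[e^{(Z_k)_+}\big]\Big).
\]
This identity deals with a single maximum. The next lemma puts it in a form that can be iterated.

Fix a filtration $(\mathcal F_t)$ to which $(X,Y)$ is adapted, such that its increments after time $t$ are independent of $\mathcal F_t$. Call a non-negative, integrable, adapted process $V$ \emph{$X$-increasing} if $V(t)\ge V(t-1)e^{X(t-1,t)}$ for all $t\ge1$. Write $\widehat V(z)=\sum_{t\geq 0}\E[V(t)]z^t$.

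\begin{lemma}\label{lem:step}
For every $Y$-increasing process $P$ there is an $X$-increasing process $V$, which is a function of $P$, $X$ and $Y$, such that
\[
V(t)\ge\max_{s\le t}P(s)e^{X(s,t)}\qquad\text{and}\qquad \widehat V(z)=R[X,Y](z)\,\widehat P(z).
\]
\end{lemma}

\begin{proof}
Let $\Gamma(0)=P(0)$ and $\Gamma(u)=P(u)-P(u-1)e^{Y(u-1,u)}\ge0$. Then
\[
P(s)=\sum_{u\le s}\Gamma(u)e^{Y(u,s)}\qquad\text{and}\qquad\widehat\Gamma(z)=(1-\psi z)\widehat P(z).
\]
Define
\[
B(u,t)=\max_{u\le s\le t}e^{Y(u,s)+X(s,t)},\qquad V(t)=\sum_{u\le t}\Gamma(u)B(u,t).
\]
We have $B(u,t)\ge B(u,t-1)e^{X(t-1,t)}$ for $u<t$, so $V$ is $X$-increasing. We also have $B(u,t)\ge e^{Y(u,t)}$, so $V\ge P$. Together these facts give the required inequality.

Next, tilt the law of each increment by the density $e^{X(0,1)}/\varphi$, and apply Spitzer's identity to the walk $Y-X$ under the tilted law, at the point $\varphi z$. The walk has exponential moment $\psi/\varphi<\infty$, and we obtain
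\[
\sum_{k\ge0}z^k\,\E[B(0,k)]=\exp\Big(\sum_{k\ge1}\frac{z^k}k\E\big[\max(e^{X(0,k)},e^{Y(0,k)})\big]\Big)=\frac{R[X,Y](z)}{1-\psi z}.
\]
Finally, $B(u,t)$ is independent of $\Gamma(u)$ and has the law of $B(0,t-u)$. So $\widehat V$ is the product of this series and $\widehat\Gamma$.
\end{proof}

We return to the network, with the processes $X_j$ of Lemma~\ref{lem:linear}. Put $f=f_1$ and
\[
\varphi_j=\E[e^{X_j(0,1)}],\qquad \alpha=\E[e^{\theta A_1(0,1)}],\qquad Y_j=\sum_{k:\,k^\bu=j}X_k,
\]
with $Y_j=0$ at a leaf. Let
\[
R_j=R[X_j,Y_j],\qquad R_0=R[X_f+\theta A_1,\,Y_f](1),\qquad
G(z)=\prod_{j\notin\pi_1}R_j(1)\prod_{j\in\pi_1\setminus\{f\}}R_j(z).
\]

\begin{theorem}\label{th:spitzer}
Assume $(H_1)$, $(H_4)$, and $\varphi_j<1$ for $j\notin\pi_1$.
\begin{enumerate}
\item $G(z)/(1-\varphi_fz)$ is a bounding generating function of $S^*$ at $\theta$.
\item If also $\alpha\varphi_j<1$ for $j\in\pi_1$, then for every policy, all $t$ and $b$, and all $T\ge1$,
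\[
\p(q(t)\ge b)\le R_0G(\alpha)e^{-\theta b},\qquad\p(d(t)\ge T)\le R_0G(\alpha)\alpha^{-(T-1)}.
\]
\item If flow~1 crosses every server, $\alpha\varphi_1\le1$ and $\alpha\varphi_j<1$ for $j\ge2$, then these two bounds hold with $R_0$ replaced by $1$.
\end{enumerate}
\end{theorem}

For i.i.d.\ increments, \eqref{eq:k3} gives $K=1$ and $e^{\kappa_j}=\varphi_j$. By \eqref{eq:Rprop}, the series in part~1 is then coefficientwise at most that of Theorem~\ref{th:gf}. For one server without cross traffic, the backlog bound of part~3 is Kingman's bound \cite{Kingman64}.

\begin{proof}[Proof of parts 1 and 2]
Use the filtration generated by all processes. The \emph{subtree} of $j$ consists of $j$ and all servers upstream of it. No flow crosses the subtrees of two different predecessors of the same server. By $(H_1)$, the processes attached to these subtrees are independent.

We construct $X_j$-increasing processes $V_j$ from the leaves towards the root. The product $P_j=\prod_{k^\bu=j}V_k$, which equals $1$ at a leaf, is $Y_j$-increasing, and its mean is the product of the means. Let $V_j$ be the process that Lemma~\ref{lem:step} associates with $P_j$. By induction, $V_j$ depends only on processes attached to the subtree of $j$, and
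\begin{equation}\label{eq:sub}
V_j(t)\ge\max\exp\Big(\sum_kX_k(I_k)\Big),\qquad\E[V_j(t)]\le\prod_kR_k(1).
\end{equation}
Here $k$ ranges over the subtree of $j$, and the maximum is over its windows subject to $t_{j^\bu}=t$.

For part~1, fix $s$. Keep this construction for $j\notin\pi_1$; the subtree of such a server is disjoint from $\pi_1$. At server $f$, use instead the $X_f$-increasing process
\[
V_f(t)=\ind_{\{t\ge s\}}P_f(s)e^{X_f(s,t)},\qquad\text{with}\quad\widehat V_f(z)=\frac{z^s\,\E[P_f(s)]}{1-\varphi_fz}.
\]
Continue with Lemma~\ref{lem:step} along $\pi_1$. At each later server $j$, the series is multiplied by $R_j(z)$, and the predecessors outside $\pi_1$ contribute at most the constants in \eqref{eq:sub}. Hence $\widehat V_n(z)\preceq z^sG(z)/(1-\varphi_fz)$. By Lemma~\ref{lem:linear}, $V_n(t)\ge e^{-\theta S^*(s,t)}$ for $t\geq s$.

For part~2, add $\theta A_1$ to $X_j$ for each $j\in\pi_1$, and apply \eqref{eq:sub} to the whole tree. For $j\in\pi_1\setminus\{f\}$, both $X_j$ and $Y_j$ gain the same independent term $\theta A_1$, so the factor of server $j$ becomes $R_j(\alpha)$. The factor of server $f$ becomes $R_0$. With Lemma~\ref{lem:linear}, this gives, for all $t$,
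\begin{equation}\label{eq:mgf}
\E\Big[\max_{s\le t}e^{\theta(A_1(s,t)-S^*(s,t))}\Big]\le R_0G(\alpha).
\end{equation}
Markov's inequality yields the backlog bound.

For the delay, let $t'=t+T-1$ and $W=\max_{s\le t}e^{\theta(A_1(s,t)-S^*(s,t'))}$. By \eqref{eq:event}, $d(t)\ge T$ implies $W\ge1$. The variable $W$ is independent of $A_1(t,t')$, and $We^{\theta A_1(t,t')}$ is at most the maximum in \eqref{eq:mgf} at time $t'$. Therefore $\alpha^{T-1}\E[W]\le R_0G(\alpha)$.
\end{proof}

Part~3 applies Lemma~\ref{lem:step} in reversed time and builds a supermartingale from the result. Its proof is in Appendix~\ref{app:mart}.

\subsection{Case study: a Bernoulli tandem}

Consider $n$ servers in series without cross traffic. Arrivals are Bernoulli with mean $0.4$, and each service process is Bernoulli with mean $0.5$. If the servers deliver exactly their service, the stationary queue lengths are independent and geometric with ratio $2/3$ \cite{HB76}. This gives an exact benchmark.

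Set all parameters equal to $\theta=\ln1.4$. Then $\alpha=1.16$ and $\alpha\varphi_j=174/175$. By Spitzer's identity, $R_0$ is the MGF of the first stationary queue length, so $R_0=5$.

For $j\ge2$, reverse the increments in $B(0,k)$ in the proof of Lemma~\ref{lem:step}. This shows that $R_j(\alpha)=\E[1.4^H]$, where $H$ is the maximum of a killed random walk. In one step the walk moves up, moves down or is killed with probabilities $145/700$, $203/700$ and $4/700$, and otherwise it stays put. So $\p(H\geq k)=h^k$, where $h=(176-\sqrt{1541})/203$ is the smaller root of $352h=145+203h^2$. Hence $R_j(\alpha)=(1-h)/(1-1.4h)<5.74$.

\begin{center}
\begin{tabular}{lc}
\hline
Method & Prefactor of $e^{-\theta b}$ in the backlog bound\\
\hline
PMOO with the union bound \cite{BNS} & $175^n$\\
Chernoff's bound with the exact MGF & $5^n$\\
Theorem~\ref{th:spitzer}, part 2 & $\le5\cdot5.74^{\,n-1}$\\
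Theorem~\ref{th:spitzer}, part 3 & $\le5.74^{\,n-1}$\\
\hline
\end{tabular}
\end{center}

\subsection{Discussion}

The gain of Theorem~\ref{th:spitzer} over the union bound diverges as the servers approach saturation. The following statement is proved in Appendix~\ref{app:heavy}.

\begin{corollary}\label{cor:heavy}
Fix a tree and processes $A_i$ and $S_j^0$ with positive means that satisfy $(H_1)$, $(H_3)$ and $(H_4)$. Let $S_j$ be the multiple of $S_j^0$ for which $\bar S_j=\sum_{i\in j}\bar A_i+\varepsilon$. There are constants $\gamma,C>0$ such that, for all small $\varepsilon>0$ and with all parameters equal to $\theta=\gamma\varepsilon$, part~2 of Theorem~\ref{th:spitzer} applies and $R_0G(\alpha)\le C$. At the same $\theta$, the prefactor of the backlog bound of \cite{BNS} is at least $(\gamma\varepsilon^2)^{-n}$.
\end{corollary}

Martingale bounds for a single multiclass server are developed in \cite{PC14}. For networks, Ciucu \cite{Ciucu07} evaluates (min,plus)-convolutions with a supermartingale, and Bouillard \cite{Bou22} uses a martingale at one server of a tandem. Ciucu and Mehri \cite{CM25} obtain polynomial-exponential bounds for a single flow in a tandem, which are exact in some cases. Theorem~\ref{th:spitzer} improves the factor of every server in the presence of cross traffic. It is restricted to i.i.d.\ increments, whereas \cite{Bou22} allows Markov modulation, and we do not claim that its prefactors are optimal.

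\section{Conclusion}

The PMOO formula for trees keeps two terms of a maximum over cuts, and the full maximum is the exact end-to-end service under blind multiplexing. Averaging over cuts gives each server its own Chernoff parameter. For stable trees with independent Markov-modulated processes satisfying $(H_3)$, this is enough to reach the worst-case decay rates of backlog and delay. For i.i.d.\ increments, Spitzer's identity also reduces the cost of the union bound at every server.

Three questions remain open. Our lower bounds let a server empty itself outside its window, so the upper bounds, while still valid, need not be tight for servers that never exceed their guarantee. Lemma~\ref{lem:policy} uses the uniqueness of routes and does not cover flows that separate and rejoin. Finally, extending Theorem~\ref{th:spitzer} to Markov-modulated processes would need a matrix version of Lemma~\ref{lem:step}.

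\begin{thebibliography}{99}
\bibitem{BW98} A.~W. Berger and W.~Whitt. Effective bandwidths with priorities. \emph{IEEE/ACM Transactions on Networking}, 6(4), 1998.
\bibitem{Bou18} A.~Bouillard. Stability and performance guarantees in networks with cyclic dependencies. arXiv:1810.02623, 2018.
\bibitem{Bou22} A.~Bouillard. Stochastic network calculus with localized application of martingales. arXiv:2211.05657, 2022.
\bibitem{Bou26} A.~Bouillard. Sub-additive service curves in the network calculus analysis. arXiv:2604.18370, 2026.
\bibitem{BJT10} A.~Bouillard, L.~Jouhet, and \'E.~Thierry. Tight performance bounds in the worst-case analysis of feed-forward networks. In \emph{Proc.\ IEEE INFOCOM}, 2010.
\bibitem{BNS} A.~Bouillard, P.~Nikolaus, and J.~Schmitt. Unleashing the power of paying multiplexing only once in stochastic network calculus. arXiv:2104.14215, 2021.
\bibitem{BN15} A.~Bouillard and T.~Nowak. Fast symbolic computation of the worst-case delay in tandem networks and applications. \emph{Performance Evaluation}, 91, 2015.
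\bibitem{Chang95} C.-S. Chang. Sample path large deviations and intree networks. \emph{Queueing Systems}, 20:7--36, 1995.
\bibitem{Chang00} C.-S. Chang. \emph{Performance Guarantees in Communication Networks}. Springer, 2000.
\bibitem{Ciucu07} F.~Ciucu. Exponential supermartingales for evaluating end-to-end backlog bounds. \emph{ACM SIGMETRICS Performance Evaluation Review}, 35(2), 2007.
\bibitem{CM25} F.~Ciucu and S.~Mehri. On the distribution of sojourn times in tandem queues. In \emph{Proc.\ ACM SIGMETRICS}, 2025. See also arXiv:2304.10162.
\bibitem{DZ98} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.
\bibitem{Fidler06} M.~Fidler. An end-to-end probabilistic network calculus with moment generating functions. In \emph{Proc.\ IEEE IWQoS}, 2006.
\bibitem{Ganesh98} A.~J. Ganesh. Large deviations of the sojourn time for queues in series. \emph{Annals of Operations Research}, 79, 1998.
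\bibitem{Glover67} F.~Glover. Maximum matching in a convex bipartite graph. \emph{Naval Research Logistics Quarterly}, 14, 1967.
\bibitem{HB76} J.~Hsu and P.~J. Burke. Behavior of tandem buffers with geometric input and Markovian output. \emph{IEEE Transactions on Communications}, 24(3), 1976.
\bibitem{Kingman64} J.~F.~C. Kingman. A martingale inequality in the theory of queues. \emph{Proceedings of the Cambridge Philosophical Society}, 60, 1964.
\bibitem{PC14} F.~Poloczek and F.~Ciucu. Scheduling analysis with martingales. \emph{Performance Evaluation}, 79, 2014.
\bibitem{SZF08} J.~B. Schmitt, F.~A. Zdarsky, and M.~Fidler. Delay bounds under arbitrary multiplexing: When network calculus leaves you in the lurch. In \emph{Proc.\ IEEE INFOCOM}, 2008.
\bibitem{Spitzer56} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society}, 82, 1956.
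\end{thebibliography}

\appendix

\section{Proof of the Lower Bounds in Theorem~\ref{th:rate}}\label{app:lower}

There is nothing to prove if $\theta^*=\infty$, so assume $\theta^*<\infty$. For admissible $\theta$, the inequality for server $n$ and the convexity of $\Lambda_{S_n}$ give
\[
\Lambda_{A_1}(\theta)\le-\Lambda_{S_n}(-\theta_n)\le\theta^*\bar S_n .
\]
Hence $\theta^*$ lies in the open domain of $\Lambda_{A_1}$. Fix $\theta>\theta^*$ in this domain. We shall prove that, using window policies only,
\begin{equation}\label{eq:goal}
\liminf_{b\to\infty}\frac{\ln p_q(b)}b\ge-\theta,\qquad\liminf_{T\to\infty}\frac{\ln p_d(T)}T\ge-\Lambda_{A_1}(\theta).
\end{equation}
Letting $\theta\downarrow\theta^*$ then completes the proof.

\subsection{Two auxiliary lemmas}

\begin{lemma}\label{lem:tube}
Let $Y$ satisfy $(H_3)$, let $\Lambda_Y^*(x)<\infty$ and let $\delta>0$. From every initial state,
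\[
\liminf_{k\to\infty}\frac1k\ln\p\Big(\max_{l\le k}|Y(0,l)-xl|\le\delta k\Big)\ge-\Lambda_Y^*(x).
\]
\end{lemma}

\begin{proof}
By Section~\ref{sec:hyp}, $\Lambda_Y$ is the limiting logarithmic MGF from every initial state. It is finite near $0$, lower semicontinuous and essentially smooth. The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ98} therefore gives
\[
\p\big(|Y(0,l)-xl|<\delta l/2\big)\ge e^{-l\Lambda_Y^*(x)-o(l)},
\]
uniformly over the finitely many initial states.

Note that $x\ge0$, because $\Lambda_Y^*$ is infinite at negative arguments. Fix an integer $r>4x/\delta$ and split the $k$ slots into $r$ blocks of nearly equal length. By the Markov property, the displayed event occurs in all blocks with probability at least $e^{-k\Lambda_Y^*(x)-o(k)}$. The deviation at each block boundary is then at most $\delta k/2$. Since $Y(0,\cdot)$ is non-decreasing, the deviation at any time is at most $\delta k/2+x\lceil k/r\rceil$. This is at most $\delta k$ for large $k$.
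\end{proof}

\begin{lemma}\label{lem:fluid}
Suppose that every cross flow and every server has constant increments on each of its windows in the schedule $\bt$. Then $\max_\bv g(\bt,\bv)\le\max_Ug_U(\bt)$, with $g_U$ as in \eqref{eq:gU}.
\end{lemma}

\begin{proof}
Given $\bv$, let $U'=\{j\mid v_j>t_j\}$. For each cross flow that meets $U'$, let $k_i$ be the last server of $U'$ on $\pi_i$. Then
\[
g(\bt,\bv)=\sum_{j\in U'}S_j(t_j,v_j)-\sum_iA_i(t_{f_i},v_{k_i}).
\]
With $U'$ and the $k_i$ held fixed, the right side is affine in $(v_j)_{j\in U'}$ on the box $\prod_{j\in U'}[t_j,t_{j^\bu}]$. It is therefore largest at a vertex. At that vertex, let $U=\{j\in U'\mid v_j=t_{j^\bu}\}$. For each $j\in U\cap\pi_i$ we have $v_{k_i}\ge t_{j^\bu}$. So the right side is at most $g_U(\bt)$.
\end{proof}

\subsection{A scenario that starves the flow of interest}

A \emph{scenario} specifies, for each server $j$, a real duration $u_j\ge0$, a service rate $x_j$, and a rate $x_{i,j}$ for each cross flow $i\in j$. We require $\Lambda^*_{S_j}(x_j)$ and $\Lambda^*_{A_i}(x_{i,j})$ to be finite. Its cost $J$, its length $L$ and its set values $y_U$ are
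\begin{align*}
J&=\sum_ju_j\Big(\Lambda^*_{S_j}(x_j)+\sum_{1\ne i\in j}\Lambda^*_{A_i}(x_{i,j})\Big),\qquad L=\sum_{j\in\pi_1}u_j,\\
y_U&=\sum_ju_j\Big(\ind_{\{j\in U\}}x_j-\sum_{1\ne i\in j}\chi_{i,j}(U)x_{i,j}\Big).
\end{align*}
Let $y=\max_Uy_U$, so that $y\ge y_\emptyset=0$. We claim that some scenario satisfies
\begin{equation}\label{eq:scen}
J+\theta y<L\Lambda_{A_1}(\theta).
\end{equation}

Two scenarios can be mixed by taking a convex combination of the durations and the corresponding duration-weighted averages of the rates. Under mixing, $L$ and the $y_U$ are linear and $J$ is convex. Hence the set of vectors in $\mathbb R^{2^n}$ that dominate
\[
\big(J+\theta y_U-L\Lambda_{A_1}(\theta)\big)_U
\]
for some scenario is convex. If the claim fails, this set is disjoint from the open negative orthant. The separating hyperplane theorem then gives a probability vector $(\mu_U)$ such that every scenario satisfies
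\begin{equation}\label{eq:sep}
J+\theta\sum_U\mu_Uy_U\ge L\Lambda_{A_1}(\theta).
\end{equation}
Set
\[
\theta_j=\theta\sum_{U\ni j}\mu_U\in[0,\theta],\qquad\eta_{i,j}=\theta\sum_U\mu_U\chi_{i,j}(U).
\]
For $k\in\pi_i$ with $k\ge j$ we have $\chi_{i,j}(U)\ge\ind_{\{k\in U\}}$, so $\eta_{i,j}\ge\theta_{i,j}$. Apply \eqref{eq:sep} with $u_j=1$ and all other durations zero:
\[
\Lambda^*_{S_j}(x_j)+\theta_jx_j+\sum_{1\ne i\in j}\big(\Lambda^*_{A_i}(x_{i,j})-\eta_{i,j}x_{i,j}\big)\ge\ind_{\{j\in\pi_1\}}\Lambda_{A_1}(\theta).
\]
Taking the infimum over the rates gives
\[
-\Lambda_{S_j}(-\theta_j)-\sum_{1\ne i\in j}\Lambda_{A_i}(\eta_{i,j})\ge\ind_{\{j\in\pi_1\}}\Lambda_{A_1}(\theta).
\]
Since each $\Lambda_{A_i}$ is non-decreasing, \eqref{eq:adm} holds for every $j$. This contradicts $\theta>\theta^*$ and proves the claim.

\subsection{From the scenario to a backlog or delay}

Fix a scenario satisfying \eqref{eq:scen}. Let $a=\Lambda_{A_1}'(\theta)\ge\bar A_1>0$, so that $\Lambda^*_{A_1}(a)=\theta a-\Lambda_{A_1}(\theta)$. Making flow~1 arrive at rate $a$ for a duration $h$ raises the cost to $J_h=J+h\Lambda^*_{A_1}(a)$. For $h=L$, inequality \eqref{eq:scen} gives
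\begin{equation}\label{eq:cb}
0\le J_L<\theta(La-y).
\end{equation}
In particular, $y/a<L$. For $h=y/a$, it gives
\begin{equation}\label{eq:cd}
J_h<(L-h)\Lambda_{A_1}(\theta),
\end{equation}
and by continuity \eqref{eq:cd} also holds for some $h\in(y/a,L)$. We use $h=L$ for the backlog and this last value of $h$ for the delay.

For a large integer $N$, define a schedule by $t_{n+1}=\sum_j\lfloor Nu_j\rfloor$ and $t_j=t_{j^\bu}-\lfloor Nu_j\rfloor$. Let $s=t_{f_1}$, and run the window policy of this schedule. For $\delta>0$, let $\Omega_N$ be the event that both of the following hold:
\begin{itemize}
\item on every initial part of every window $I_j$, the total of $S_j$ and the total of each cross flow $i\in j$ are within $\delta N$ of their values under the constant rates $x_j$ and $x_{i,j}$;
\item $|A_1(s,s+l)-al|\le\delta N$ for all $l\le\lfloor Nh\rfloor$.
\end{itemize}
Each process is constrained on disjoint intervals. By $(H_1)$, the Markov property and Lemma~\ref{lem:tube},
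\[
\p(\Omega_N)\ge e^{-NJ_h-o(N)}.
\]

The value of a cut is a signed sum of at most $nm$ totals over initial parts of windows. Let $C=nm+1$. On $\Omega_N$ and for large $N$, Lemma~\ref{lem:fluid} therefore gives $\max_\bv g(\bt,\bv)\le N(y+C\delta)$, where the last $\delta N$ absorbs the rounding. By Lemma~\ref{lem:policy},
\begin{equation}\label{eq:starve}
D_1(0,t_{n+1})\le A_1(0,s)+N(y+C\delta).
\end{equation}

\paragraph{Backlog.} Take $h=L$. On $\Omega_N$ and for large $N$, we have $A_1(s,t_{n+1})\ge N(La-2\delta)$. By \eqref{eq:starve}, $q(t_{n+1})\ge N\beta$ with $\beta=La-y-(C+2)\delta$. By \eqref{eq:cb}, we can fix $\delta$ so small that $J_L<\theta\beta$. Taking $N=\lceil b/\beta\rceil$ proves the first inequality in \eqref{eq:goal}.

\paragraph{Delay.} Take $h\in(y/a,L)$ satisfying \eqref{eq:cd}, and fix $\delta$ with $(C+2)\delta<ha-y$. Let $t=s+\lfloor Nh\rfloor$. On $\Omega_N$ and for large $N$,
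\[
A_1(s,t)\ge N(ha-2\delta)>N(y+C\delta).
\]
By \eqref{eq:starve}, $A_1(0,t)>D_1(0,t_{n+1})$. Hence $d(t)>t_{n+1}-t\ge N(L-h)-n$. Taking $N=\lceil(T+n)/(L-h)\rceil$ and using \eqref{eq:cd} proves the second inequality in \eqref{eq:goal}.\qed

\section{Additional Proofs for Independent Increments}

\subsection{Proof of Theorem~\ref{th:spitzer}, part 3}\label{app:mart}

Here $\pi_1=\langle1,\dots,n\rangle$, $Y_j=X_{j-1}$ for $j\geq2$, and $G=R_2\cdots R_n$. Let $t'=t$ for the backlog and $t'=t+T-1$ for the delay. Reverse time from $t'$, so that slot $k$ now means the original slot $t'-k+1$. Extend the reversed processes beyond $k=t'$ by independent increments with the same laws, and use the filtration they generate. Below, $X_j$ denotes the reversed process.

Let $V_n(k)=e^{X_n(0,k)}$. For $j=n-1,\dots,1$, obtain $V_j$ from Lemma~\ref{lem:step} with $(X,Y,P)=(X_j,X_{j+1},V_{j+1})$. The process $V_1$ is independent of $A_1$, and Lemma~\ref{lem:linear} gives
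\[
V_1(k)\ge e^{-\theta S^*(t'-k,t')}\qquad\text{for }k\le t'.
\]
By the identity in \eqref{eq:Rprop}, $R[X_j,X_{j+1}](z)=R_{j+1}(z)(1-\varphi_{j+1}z)/(1-\varphi_jz)$. The product therefore telescopes:
\[
\widehat V_1(z)=\frac1{1-\varphi_nz}\prod_{j=1}^{n-1}R[X_j,X_{j+1}](z)=\frac{G(z)}{1-\varphi_1z}.
\]
Let $\Gamma(0)=V_1(0)$ and $\Gamma(k)=V_1(k)-V_1(k-1)e^{X_1(k-1,k)}\ge0$. Then $\E[\Gamma(k)]=[z^k]G(z)$.

Let $a_l$ be the arrivals of flow~1 in the reversed slot $l$. Put $\omega_l=\alpha$ for $l\le t'-t$ and $\omega_l=e^{\theta a_l}$ for $l>t'-t$. Define $W(k)=\omega_1\cdots\omega_k$, with $W(0)=1$, and $Z(k)=W(k)V_1(k)$. Then
\[
Z(k)=Z(k-1)\,\omega_ke^{X_1(k-1,k)}+W(k)\Gamma(k).
\]
The factor $\omega_ke^{X_1(k-1,k)}$ is independent of the past and has mean $\alpha\varphi_1\le1$. Hence
\[
Z(k)-\sum_{l=0}^kW(l)\Gamma(l)
\]
is a supermartingale that starts at $0$. Stop it at time $t'$, or earlier if $Z$ reaches a level $x>0$. Optional stopping gives
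\[
x\,\p\Big(\max_{k\le t'}Z(k)\ge x\Big)\le\sum_{l\ge0}\E[W(l)]\,\E[\Gamma(l)]=\sum_{l\geq0}\alpha^l[z^l]G(z)=G(\alpha).
\]
For every $s\le t$, in the original time,
\[
Z(t'-s)\ge\alpha^{t'-t}e^{\theta(A_1(s,t)-S^*(s,t'))}.
\]
The backlog bound follows with $x=e^{\theta b}$. By \eqref{eq:event}, the delay bound follows with $x=\alpha^{T-1}$.\qed

\subsection{Proof of Corollary~\ref{cor:heavy}}\label{app:heavy}

Let $\tilde X_j=\theta(\sum_{i\in j}A_i-S_j)$, where the sum includes flow~1, and let $\tilde Y_j=\sum_{k^\bu=j}\tilde X_k$. As in the proof of part~2 of Theorem~\ref{th:spitzer},
\[
R_0G(\alpha)=\prod_{j=1}^nR[\tilde X_j,\tilde Y_j](1).
\]
The increments of $\tilde X_j/\theta$ have mean $-\varepsilon$. Their MGFs are bounded in a fixed neighbourhood of $0$, uniformly in $\varepsilon\le1$. So there is a constant $C_1>0$ such that, for small $\theta$,
\[
\E[e^{2\tilde X_j(0,1)}]\le e^{-2\theta\varepsilon+C_1\theta^2}.
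\]
With $\gamma=1/C_1$ and $\theta=\gamma\varepsilon$, the right side equals $e^{-\gamma\varepsilon^2}$. In particular $\E[e^{\tilde X_j(0,1)}]<1$, so part~2 applies.

The increments of $\tilde X_j-\tilde Y_j$ have mean and variance $O(\varepsilon^2)$. Using $(e^x-e^{x'})_+\le e^x|x-x'|$ and the Cauchy--Schwarz inequality, we get
\[
\E\big[(e^{\tilde X_j(0,k)}-e^{\tilde Y_j(0,k)})_+\big]\le C_2\,e^{-\gamma\varepsilon^2k/2}\big(k\varepsilon^2+\sqrt k\,\varepsilon\big)
\]
for a constant $C_2$. Dividing by $k$ and comparing the sum over $k$ with an integral yields
\[
\ln R[\tilde X_j,\tilde Y_j](1)\le C_2\big(2/\gamma+\sqrt{2\pi/\gamma}\big),
\]
which does not depend on $\varepsilon$.

With the best $(\sigma,\rho)$-constraints, the prefactor of \cite{BNS} is $\prod_j(1-\E[e^{\tilde X_j(0,1)}])^{-1}$. Since $\E[e^{\tilde X_j(0,1)}]\ge1-\theta\varepsilon$, it is at least $(\gamma\varepsilon^2)^{-n}$.\qed

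\end{document}
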